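# On the Curse of Multiple Agents: From Many Players to Many Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In a convex class of multi-agent environments, the cost of learning a correlated equilibrium is governed by the Decision-Estimation Coefficient (DEC), however large the class is. For Nash equilibria this fails, and the cost can be exponential in the number of players. We ask what is responsible, and show that the failure requires games with many equilibria. Our main contributions are:

- If each game in a convex class has at most $m$ well-separated approximate equilibria, the cost of estimating the model can be replaced by $m$ times the description length of one decision and one deviation. The linear dependence on $m$ is optimal up to a logarithm.
- Polynomial guarantees also hold when equilibria are numerous but form a convex set.
- With exact gradient queries in dimension $d$, both conclusions hold at exponentially small error. In the first case, $O(md^2\log(1/\alpha))$ queries suffice at resolution $\alpha$.

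In particular, a class of normal-form games can suffer from the curse of multiple agents only if some mixture of its games has exponentially many separated approximate equilibria.

## 1 Introduction

Describing a game takes a number of parameters exponential in the number of players. A basic problem in multi-agent learning is to understand when an equilibrium can be found without estimating them all. Foster, Foster, Golowich, and Rakhlin (2023), henceforth FFGR, study this problem in the framework of *Multi-Agent Decision Making with Structured Observations* (MA-DMSO). Their general upper bound combines the DEC of Foster et al. (2021), which measures the cost of exploration, with an estimation term $\log|\mathcal M|$. For normal-form games the DEC is polynomial, even for Nash equilibria. The exponential cost comes from the estimation term.

For convex classes and (coarse) correlated equilibria, FFGR replace $\log|\mathcal M|$ by the logarithm of the number of deviations (their Theorem 5.1). They also show that this is impossible for Nash equilibria (their Proposition 5.1 and Theorem 5.2). Their two-player counterexample has a suggestive feature: mixing its games washes out profitable deviations, so the mixtures have many spurious equilibria. This leads to our question.

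> *Can equilibrium learning in a convex class be much harder than the DEC predicts if no game in the class has many equilibria?*

One might expect so. Hardness proofs for fixed points and Nash equilibria hide the end of a single long path (Hirsch et al., 1989; Babichenko, 2016; Rubinstein, 2016), so scarcity of solutions does not appear to help. For convex classes, however, the answer is no.

**Contributions.**

- **Few equilibria.** We bound the sample complexity of every convex MA-DMSO instance in terms of its DEC and the largest number of separated approximate equilibria of a single model. We show that the dependence on this number is nearly optimal, and that convexity is needed.
- **Convex equilibrium sets.** We give a polynomial bound whenever averaging approximate equilibria of a model produces another one.
- **High precision.** We prove analogues of both results for exact queries, with logarithmic dependence on the accuracy.

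All guarantees concern samples or queries. We make no claim about running time.

### 1.1 Multi-agent decision making with convex classes

An MA-DMSO instance has $K$ players, a joint decision space $\Pi$, and a known class $\mathcal M$ of models $M:\Pi\to\Delta(\mathcal O)$. An observation includes a reward in $[0,1]$ for each player $k$, whose mean is $f_k^M(\pi)$. Player $k$ has a deviation set $\Pi'_k$ and a switching function $U_k:\Pi_k'\times\Pi\to\Pi$. A centralized learner plays $\pi^1,\dots,\pi^T$, observes $o^t\sim M^\star(\pi^t)$ for an unknown $M^\star\in\mathcal M$, and outputs $\hat\pi$.

Write $\Phi=\prod_k\Pi'_k$. The gain from deviations $\phi\in\Phi$ and the equilibrium gap are
$$
g^M(\phi,\pi)=\sum_{k=1}^K\big[f_k^M(U_k(\phi_k,\pi))-f_k^M(\pi)\big],\qquad h^M(\pi)=\max_{\phi\in\Phi}g^M(\phi,\pi).
$$
As in FFGR, we assume that $h^M\ge0$ and that every model has an exact equilibrium. Let $\mathrm{Eq}_\alpha(M)=\{\pi:h^M(\pi)\le\alpha\}$. The class is *convex* if it is closed under finite mixtures. Note that $g^M$ is affine in $M$, so $h^M$ is convex in $M$.

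We use the offset DEC
$$
\mathsf{dec}_\gamma=\sup_{\bar M\in\mathrm{co}(\mathcal M)}\ \inf_{p,q\in\Delta(\Pi)}\ \sup_{M\in\mathcal M}\Big\{\mathbb E_{\pi\sim p}h^M(\pi)-\gamma\,\mathbb E_{\pi\sim q}D_{\mathsf H}^2\big(M(\pi),\bar M(\pi)\big)\Big\}.
$$
It is at most the regret variant in FFGR's Theorem 5.1, which requires $p=q$.

To count equilibria, fix a measurable pseudometric $\rho$ on $\Pi$ such that
$$
|g^M(\phi,\pi)-g^M(\phi,\pi')|\le\rho(\pi,\pi')\quad\text{for all }M,\phi,\pi,\pi'.
$$
A set is *$\delta$-separated* if its distinct points are at distance greater than $\delta$.

**Definition 1.1 (Multiplicity).** The multiplicity $m(\alpha,\delta)$ is the largest size of a $\delta$-separated subset of $\mathrm{Eq}_\alpha(M)$, over all $M\in\mathcal M$.

**Definition 1.2 (Convex equilibrium sets).** Suppose $\Pi$ is convex. The equilibrium sets are *$(\alpha,\delta)$-convex* if $\mathrm{co}(\mathrm{Eq}_\alpha(M))\subseteq\mathrm{Eq}_\delta(M)$ for all $M\in\mathcal M$.

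Both definitions concern one model at a time. The equilibria may move anywhere in $\Pi$ as the model varies. The case $m=1$ resembles the approximation stability of Awasthi et al. (2010).

### 1.2 Overview of results

Let $N(\eta)$ be the smallest size of an $\eta$-net of $(\Pi,\rho)$.

**Theorem 1.1 (Informal version of Theorems 2.1 and 4.1).** *Let $\mathcal M$ be convex, let $\alpha\le\delta$, and suppose $\mathsf{dec}_\gamma\le\alpha/30$. An $O(\delta)$-equilibrium can be learned in*
$$
O\Big(\frac\gamma\alpha\cdot m(\alpha,\delta)\cdot\log\big(N(\alpha/60)\,|\Phi|\big)\Big)
$$
*rounds. The dependence on $m(\alpha,\delta)$ is optimal up to a logarithmic factor.*

The proof rests on a property of Bayesian learning in convex classes. Run the same learner several times, independently, against one random model. Its outputs may be poor for that model. Nevertheless, most of them are *simultaneously* approximate equilibria of another model in the class, namely the posterior mean given all the outputs.

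If that model has few equilibria, the runs must repeat one another. A refutation of one run's output then refutes another's, and the DEC rules out refutations that have such short descriptions. If its equilibria form a convex set, we can average the outputs instead (Theorem 2.2).

This argument has a combinatorial counterpart that works at high precision.

**Theorem 1.2 (Informal version of Theorems 3.1 and 3.2).** *Consider a convex class of Lipschitz variational inequalities in $\mathbb R^d$. An $(\alpha+\delta)$-solution can be found with $O(m(\alpha,\delta)\,d^2\log(2/\alpha))$ queries. If the solution sets are $(\alpha,\delta)$-convex, a $(2\alpha+\delta)$-solution can be found with $\mathrm{poly}(d)\log(2/\alpha)$ queries.*

### 1.3 Preliminaries

We write $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $D_{\mathsf{TV}}^2\le D_{\mathsf H}^2\le D_{\mathsf{KL}}$. Shannon entropy is denoted by $\mathrm{Ent}$, and logarithms are natural.

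We assume that $\Phi$ and each $N(\eta)$ are finite. For mixed Nash equilibria it suffices to put pure deviations in $\Phi$. To apply the minimax theorem, we also assume that $\mathcal M$ is totally bounded under $\sup_\pi D_{\mathsf{TV}}(M(\pi),M'(\pi))$. No bound depends on the covering numbers of $\mathcal M$.

### 1.4 Organization

Section 2 gives the sample complexity bounds, Section 3 treats exact queries, and Section 4 gives the lower bounds. Proofs are in the appendices.

## 2 MA-DMSO: Upper bounds for convex classes

Throughout this section $\mathcal M$ is convex. For $\gamma,\eta>0$ and positive integers $n,T$, set
$$
\Delta=\mathsf{dec}_\gamma+2\eta+\frac{\gamma n\log(N(\eta)|\Phi|)}{T}.\tag{1}
$$

### 2.1 Classes with few equilibria

**Theorem 2.1.** *Let $\alpha,\delta>0$ and $m=m(\alpha,\delta)$. For every $B>0$,*
$$
\inf_{\mathrm{Alg}}\sup_{M\in\mathcal M}\mathbb E\min\{h^M(\hat\pi),B\}\le 2\delta+\Delta+B\Big(\frac\Delta\alpha+\frac mn\Big),\tag{2}
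$$
*where the infimum is over $T$-round algorithms. In particular, if $\alpha\le\delta$ and $\mathsf{dec}_\gamma\le\alpha/30$, then*
$$
T\ge 300\,\gamma\,m\,\alpha^{-1}\log\big(N(\alpha/60)|\Phi|\big)
$$
*rounds suffice to find a $20\delta$-equilibrium with probability at least $2/3$.*

Taking $B=K$ bounds the minimax risk. The integer $n$ counts auxiliary runs that occur only in the analysis. The learner is not assumed to be able to test whether a decision is an equilibrium.

**Understanding the bound.** For one agent, convexity allows the estimation term to be the description length of an optimal decision (Foster et al., 2021), or a fractional covering number (Chen et al., 2024). Chen and Rakhlin (2025) give bounds for losses induced by a metric, which are the closest precedent for $m=1$. In each case the learner has one target to learn about. For Nash equilibria the relevant target is a profitable deviation, which changes with the decision being refuted. Theorem 2.1 shows that learning about $O(m)$ decision–deviation pairs is enough.

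### 2.2 Classes with convex equilibrium sets

**Theorem 2.2.** *Suppose $\Pi$ is a convex set, $\rho$ is a multiple of Euclidean distance, and $\Pi$ has $\rho$-diameter at most $R$. If the equilibrium sets are $(\alpha,\delta)$-convex, then the minimax risk with $nT$ rounds is at most*
$$
\delta+\frac{R\Delta}{\alpha}+\frac{2R}{\sqrt n}.
$$
*In particular, if $\delta\le R$ and $\mathsf{dec}_\gamma\le\alpha\delta/(3R)$, then $O\big(\gamma R^5\alpha^{-1}\delta^{-5}\log(N(\alpha\delta/(6R))|\Phi|)\big)$ rounds give minimax risk at most $3\delta$.*

FFGR's Theorem 5.1 requires the gains to be linear in the joint decision. Theorem 2.2 constrains only the set of near-equilibria. Neither result contains the other, since ours pays for $\log N$, which is small for product distributions but large for correlated ones.

### 2.3 Implications for normal-form games

Consider $K$-player games with payoffs in $[0,1]$ and $A=\sum_kA_k$ actions in total. Under bandit feedback, the learner observes a sampled action profile and noisy rewards. Decisions are mixed profiles, viewed as vectors in $\mathbb R^A$.

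**Corollary 2.1.** *Let $\mathcal G$ be any convex set of such games, and let $0<\alpha\le\varepsilon/20\le1$.*

1. *Suppose no game in $\mathcal G$ has more than $m$ $\alpha$-Nash equilibria at pairwise $\ell_1$-distance greater than $\varepsilon/(20K)$. Then*
$$
O\big(mKA^2\alpha^{-2}\log(2K/\alpha)\big)
$$
*samples suffice to find an $\varepsilon$-Nash equilibrium with probability $2/3$.*
2. *If the equilibrium sets are $(\alpha,\varepsilon/20)$-convex, then $\mathrm{poly}(K,A,1/\alpha)$ samples suffice.*

Read in reverse, this answers our question for an arbitrary class of games. Suppose the class needs $2^{\Omega(K)}$ samples, while $A$ and $1/\alpha$ are polynomial in $K$. Then a single game in its convex hull has $2^{\Omega(K)}$ separated $\alpha$-equilibria.

**Example 2.1.** Let $\mathcal J$ be a compact convex set of $d\times d$ matrices satisfying $\|Ju\|_\infty\ge\sigma\|u\|_\infty$, where $0<\sigma\le1$. Consider multi-affine maps $\psi:[0,1]^d\to[1/4,3/4]^d$ with $I-D\psi(x)\in\mathcal J$ everywhere. Each defines a game with $K=2d$ binary players, who choose action 1 with probabilities $(x,y)$. Action 0 pays $1/2$. Action 1 pays $y_i$ to player $i$, and $(1+\psi_i(x)-x_i)/2$ to player $d+i$.

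These games form a convex set, of dimension $d2^d$ if $I$ is interior to $\mathcal J$. For $\varepsilon\le1$, Corollary 2.1 applies with $m=1$ and $\alpha=\sigma\varepsilon/(320K^2)$; see Appendix B.4.

## 3 Exact queries: High-precision guarantees

Let $X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most 1. Let $\mathcal F$ be a known convex class of 1-Lipschitz maps $F:X\to\mathbb R^d$ with $\|F(x)\|\le1$. A query $x$ returns $F^\star(x)$ for an unknown $F^\star\in\mathcal F$. Define
$$
h^F(x)=\max_{y\in X}\langle F(x),y-x\rangle,\qquad\rho(x,x')=2\|x-x'\|.
$$
Then $h^F(x)$ is convex in $F$ and 1-Lipschitz in $x$ with respect to $\rho$. Definitions 1.1 and 1.2 apply unchanged.

If $F$ lists the players' own-action payoff gradients in a concave game, then $h^F$ bounds the Nash gap. For normal-form games the two agree, up to our normalization. Assume $0<\alpha\le1$.

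**Theorem 3.1.** *A deterministic algorithm finds $x$ with $h^{F^\star}(x)\le\alpha+\delta$ using $O(m(\alpha,\delta)\,d^2\log(2/\alpha))$ queries.*

**Theorem 3.2.** *If the equilibrium sets are $(\alpha,\delta)$-convex, a deterministic algorithm finds $x$ with $h^{F^\star}(x)\le2\alpha+\delta$ using $O(d^8\log^3(2d)\log(2/\alpha))$ queries.*

The closest earlier results are polynomial query bounds for $\ell_\infty$-contractions (Chen, Li, and Yannakakis, 2024) and $\ell_p$-contractions (Haslebacher et al., 2025). These are particular convex classes with unique solutions. Those papers use Brouwer's theorem to select a query that eliminates many candidate solutions, and we borrow this idea. Anagnostides et al. (2025) give a polynomial-time algorithm under the Minty condition, where a query confines a solution to a halfspace.

Our hypotheses supply no explicit geometry of this kind. We instead eliminate *sets of points that could be equilibria simultaneously*. The counting in Theorem 3.1 is in the spirit of Pajor's (1985) proof of the Sauer–Shelah lemma. Theorem 3.2 adds reweighting in the style of Clarkson (1995).

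For instance, the uniqueness condition of Gale and Nikaidô (1965), imposed on a convex set of Jacobians, gives a polynomial query bound without monotonicity.

**Corollary 3.1.** *Let $X=X_1\times\dots\times X_K$ and $\sigma,\varepsilon\in(0,1]$. Let $\mathcal J$ be a known compact convex set of matrices such that $\min_k\langle u_k,(Ju)_k\rangle\le-\sigma\|u\|^2$ for all $u$ and all $J\in\mathcal J$. For normalized $C^1$ maps whose Jacobians lie in $\mathcal J$, an $\varepsilon$-solution can be found with $O(d^2\log(2/(\sigma\varepsilon)))$ queries.*

## 4 MA-DMSO: On the necessity of the assumptions

**Theorem 4.1.** *Fix $\xi\in(0,1]$ and a sufficiently large prime $Q$, and let $D=\lfloor\xi(Q-1)/20\rfloor$. There are two instances of pure Nash equilibrium learning in two-player constant-sum games, each with $|\Pi|=|\Phi|\le Q^2$, with the following properties.*

1. *The first is convex and has $\mathsf{dec}_1\le\xi/20$. For $\alpha<1/20$, each of its models has fewer than $Q$ $\alpha$-equilibria.*
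2. *The second is not convex and has $\mathsf{dec}_1\le0$. For $\alpha<1/20$, each of its models has exactly one $\alpha$-equilibrium.*

*In either instance, every algorithm using fewer than $D$ rounds has, under some model, $h^M(\hat\pi)\ge1/20$ with probability at least $0.45$.*

In the first instance, take $\alpha=\delta=1/500$, $\xi=2\alpha/3$, and $\rho(\pi,\pi')=4\cdot\mathbf 1\{\pi\ne\pi'\}$. Theorem 2.1 uses $O(Q\log Q)$ rounds, and $\Omega(Q)$ are necessary. The second instance shows that uniqueness alone does not suffice: it is the equilibria of *mixtures* that must be counted.

The construction adapts FFGR's Theorem 5.2, which also concerns pure equilibria. We keep their use of a Reed–Solomon code to hide deviations. We replace support estimation by Shamir's (1979) secret sharing, which makes the lower bound linear.

## Appendix A Technical tools

**Lemma A.1.** *Suppose that for every finitely supported prior on $\mathcal M$, some $T$-round algorithm has $\mathbb E\min\{h^M(\hat\pi),B\}\le v$. Then the minimax value of this loss is at most $v$.*

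*Proof.* Fix a finite $\zeta$-net $\mathcal M_0\subseteq\mathcal M$. The risk vectors of algorithms on $\mathcal M_0$ form a bounded convex set, since algorithms can be mixed. By the finite-dimensional minimax theorem, some algorithm has risk at most $v+\zeta$ throughout $\mathcal M_0$. Replacing a model by its net point changes the law of $\hat\pi$ by at most $T\zeta$ in total variation, and changes $h$ by at most $2K\zeta$. Let $\zeta\to0$. ∎

A *centerpoint* of a distribution on $\mathbb R^d$ is a point $c$ such that every closed halfspace containing $c$ has mass at least $1/(d+1)$. By Rado's theorem, every finitely supported distribution has one. It necessarily lies in the convex hull of the support.

**Lemma A.2.** *For some $n=O(d^2\log(2d))$, the convex hull of $n$ independent samples contains a given centerpoint with probability at least $1/2$.*

*Proof.* Suppose the hull misses $c$, and let $p$ be its point nearest to $c$. By Carathéodory's theorem in the supporting hyperplane at $p$, some $d$ samples have $p$ in their hull. These samples determine $p$, as the point of their own hull nearest to $c$. All the other samples lie in $\{z:\langle z-c,p-c\rangle>0\}$, which has mass at most $d/(d+1)$. The failure probability is therefore at most $n^de^{-(n-d)/(d+1)}$. ∎

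## Appendix B Proofs for Section 2

By Lemma A.1, we may draw $M$ from a known finitely supported prior. Every conditional mean of $M$ is then a finite mixture, and so belongs to $\mathcal M$.

### B.1 Independent runs and the posterior mean

A *run* is the following form of Bayesian Estimation-to-Decisions (Foster et al., 2021). Let $\mathfrak H^t$ be the history through round $t$.

1. In round $t$, set $\bar M_t=\mathbb E[M\mid\mathfrak H^{t-1}]$. Choose $p_t,q_t$ such that for all $M'\in\mathcal M$,
$$
\mathbb E_{\pi\sim p_t}h^{M'}(\pi)\le\mathsf{dec}_\gamma+\eta+\gamma\,\mathbb E_{\pi\sim q_t}D_{\mathsf H}^2(M'(\pi),\bar M_t(\pi)).\tag{3}
$$
Play $\pi^t\sim q_t$.
2. After $T$ rounds, draw $\tau$ uniformly from $[T]$ and draw a decision from $p_\tau$. Output its nearest point $\hat\pi$ in a fixed $\eta$-net of size $N(\eta)$.

The choice in (3) can be made measurable by partitioning the simplex of posteriors into finitely many small cells. This works because the Hellinger term is uniformly continuous in the posterior.

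The first lemma is the information argument of Russo and Van Roy (2016), applied to an arbitrary auxiliary variable.

**Lemma B.1.** *Let $Z$ be finite-valued and conditionally independent of the run given $M$. Then $\tilde M=\mathbb E[M\mid\hat\pi,Z]$ satisfies*
$$
\mathbb E\,h^{\tilde M}(\hat\pi)\le\mathsf{dec}_\gamma+2\eta+\gamma\,\mathrm{Ent}(Z)/T.
$$

*Proof.* Let $M_t^Z=\mathbb E[M\mid\mathfrak H^{t-1},Z]$. Given $\mathfrak H^{t-1}$, the decision $\pi^t$ is independent of $(M,Z)$. Hence $o^t$ has law $\bar M_t(\pi^t)$ given $(\mathfrak H^{t-1},\pi^t)$, and law $M_t^Z(\pi^t)$ if we also condition on $Z$. By the chain rule,
$$
\sum_{t=1}^T\mathbb E\,D_{\mathsf H}^2\big(M_t^Z(\pi^t),\bar M_t(\pi^t)\big)\le\sum_{t=1}^T I(Z;\pi^t,o^t\mid\mathfrak H^{t-1})\le\mathrm{Ent}(Z).
$$
Apply (3) with $M'=M_t^Z$, average over $t$, and add $\eta$ for rounding. This bounds $\mathbb E\,h^{M_\tau^Z}(\hat\pi)$ by the claimed quantity.

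Since $\tau$ and $\hat\pi$ are drawn using fresh randomness, $M_\tau^Z=\mathbb E[M\mid\tau,\mathfrak H^{\tau-1},\hat\pi,Z]$. Thus $\tilde M=\mathbb E[M_\tau^Z\mid\hat\pi,Z]$. Jensen's inequality finishes the proof, because $h$ is convex in the model. ∎

**Lemma B.2.** *Let $\pi_1,\dots,\pi_n$ be the outputs of runs that are independent given $M$, and let $W\in\Phi$ be a function of $M$. Then $\hat M=\mathbb E[M\mid\pi_1,\dots,\pi_n,W]$ satisfies, for every $r$,*
$$
\mathbb P\big(\pi_r\notin\mathrm{Eq}_\alpha(\hat M)\big)\le\Delta/\alpha.
$$

*Proof.* Apply Lemma B.1 to run $r$ with $Z=((\pi_s)_{s\ne r},W)$. Its entropy is at most $n\log(N(\eta)|\Phi|)$. For every $r$, the resulting conditional mean is the same model $\hat M$. Markov's inequality gives the claim. ∎

### B.2 Proof of Theorem 2.1

The learner performs one run, with output $\pi_1$. For the analysis, introduce $n-1$ more runs, independent given $M$. Call $r$ *isolated* if $\rho(\pi_r,\pi_s)>\delta$ for all $s\ne r$. Let $E$ be the event that index 1 is not isolated.

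**The runs repeat one another.** Use Lemma B.2 with constant $W$. The outputs that are isolated and belong to $\mathrm{Eq}_\alpha(\hat M)$ form a $\delta$-separated set, so there are at most $m$ of them. The runs are exchangeable and $\hat M$ is symmetric in their outputs. Therefore
$$
\mathbb P(E^c)\le\frac\Delta\alpha+\frac mn.\tag{4}
$$

**Repeated outputs are good.** For $s\ge2$, let $\phi_s$ maximize $g^M(\cdot,\pi_s)$, with ties broken by a fixed order. Set $Z=(\pi_s,\phi_s)_{s\ge2}$ and $\tilde M=\mathbb E[M\mid\pi_1,Z]$. Lemma B.1 gives $\mathbb E\,h^{\tilde M}(\pi_1)\le\Delta$.

On $E$, let $s\ge2$ be the first index with $\rho(\pi_1,\pi_s)\le\delta$, and put $\phi=\phi_s$. Then
$$
h^M(\pi_1)\le h^M(\pi_s)+\delta=g^M(\phi,\pi_s)+\delta\le g^M(\phi,\pi_1)+2\delta.
$$
Both $E$ and $\phi$ are determined by $(\pi_1,Z)$. Since $g$ is affine in the model and $h\ge0$,
$$
\mathbb E[\mathbf 1_E\,h^M(\pi_1)]\le2\delta+\mathbb E[\mathbf 1_E\,g^{\tilde M}(\phi,\pi_1)]\le2\delta+\Delta.
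$$
Together with (4), this proves (2).

For the last assertion, take $\eta=\alpha/60$, $n=10m$, and $B=20\delta$. Then $\Delta\le\alpha/10$, so the right side of (2) is at most $0.305B<B/3$. Apply Markov's inequality. ∎

### B.3 Proof of Theorem 2.2

The learner performs $n$ runs, each starting from the original prior, and outputs $\bar\pi=\frac1n\sum_r\pi_r$. Let $\pi_M=\mathbb E[\pi_1\mid M]$, and let $W$ maximize $g^M(\cdot,\pi_M)$. Conditional independence gives $\mathbb E\,\rho(\bar\pi,\pi_M)\le R/\sqrt n$.

Define $\hat M$ as in Lemma B.2. Both $W$ and $\bar\pi$ are determined by the variables on which $\hat M$ conditions, so
$$
\mathbb E\,h^M(\bar\pi)\le\mathbb E\,g^M(W,\bar\pi)+\frac{2R}{\sqrt n}=\mathbb E\,g^{\hat M}(W,\bar\pi)+\frac{2R}{\sqrt n}\le\mathbb E\,h^{\hat M}(\bar\pi)+\frac{2R}{\sqrt n}.
$$
Let $\beta$ be the fraction of outputs outside $\mathrm{Eq}_\alpha(\hat M)$. Lemma B.2 gives $\mathbb E\beta\le\Delta/\alpha$. Replacing these outputs by an exact equilibrium of $\hat M$ moves the average by at most $R\beta$, and puts it in $\mathrm{Eq}_\delta(\hat M)$. Hence $h^{\hat M}(\bar\pi)\le\delta+R\beta$, which proves the bound.

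For the last assertion, take $n=\lceil4R^2/\delta^2\rceil$ and $\eta=\alpha\delta/(6R)$. Choose $T$ so that the last term in (1) is at most $\alpha\delta/(3R)$. ∎

### B.4 Proofs of Corollary 2.1 and Example 2.1

*Proof of Corollary 2.1.* Randomized rounding lets us assume that rewards lie in $\{0,1\}$. The models whose mean payoffs belong to $\mathcal G$ then form a convex, totally bounded class. Proposition A.1 of FFGR bounds the offset DEC for mixed Nash equilibria in the class of all such games by $O(KA/\gamma)$. The bound passes to subclasses.

Each player's gain is 1-Lipschitz in $\ell_1$, so we may take $\rho=K\|\cdot\|_1$. Then $\log|\Phi|\le A$ and $\log N(\eta)=O(A\log(2K/\eta))$. Part 1 follows from Theorem 2.1 with $\delta=\varepsilon/20$ and $\gamma=O(KA/\alpha)$.

For part 2, use $\rho=K\sqrt A\,\|\cdot\|_2$, for which $R\le K\sqrt{2KA}$. Apply Theorem 2.2 and Markov's inequality. ∎

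*Verification of Example 2.1.* Consider an $\alpha$-equilibrium with $\alpha\le1/64$. If $\psi_i(x)>x_i$, then $1-x_i>1/4$, so the incentive constraint of player $i$ gives $y_i\le1/2+4\alpha$. The constraint of player $d+i$ then gives $\psi_i(x)-x_i\le8\alpha$. The opposite case is symmetric, so $\|x-\psi(x)\|_\infty\le8\alpha$.

It follows that $x\in[1/8,7/8]^d$, and hence $|y_i-1/2|\le8\alpha$ for all $i$. The average of $I-D\psi$ along any segment lies in $\mathcal J$. Two $\alpha$-equilibria are therefore within $16\alpha/\sigma$ in $\ell_\infty$, and within $\varepsilon/(20K)$ in $\ell_1$. ∎

## Appendix C Proofs for Section 3

Put $\eta=\alpha/3$. Fix $X_\eta\subseteq X$ of size $N\le(1+2/\eta)^d$ such that every point of $X$ is at Euclidean distance less than $\eta$ from $X_\eta$.

Let $V\subseteq\mathcal F$ be the set of maps consistent with the queries so far. It is convex, contains $F^\star$, and only shrinks. A subset of $\mathcal F$ is *live* if it meets $V$. Given a target accuracy $\varepsilon$, an answer $v$ at $x$ is *terminal* if $\max_{y\in X}\langle v,y-x\rangle\le\varepsilon$. Both algorithms stop and output $x$ on a terminal answer.

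### C.1 An extension lemma

**Lemma C.1.** *Let $(C_j)$ be a nonempty finite family of live convex sets, with positive weights of total $w$. Let $0<\kappa<1/(d+1)$. At least one of the following holds.*

*(a) For some query, every possible nonterminal answer causes sets of total weight at least $\kappa w$ to stop being live.*

*(b) There are $z\in X_\eta$ and an index set $J$ of weight greater than $(1-(d+1)\kappa)w$ with the following property. For each $j\in J$, the set $C_j\cap V$ contains maps $F,F'$ with $h^F(z)\le\alpha$ and $h^{F'}(z)>\varepsilon$.*

*Proof.* Suppose (a) fails. Then each $z\in X_\eta$ has a nonterminal answer $v(z)$ that leaves weight greater than $(1-\kappa)w$ live. Interpolate these answers continuously:
$$
\tilde v(x)=\frac{\sum_z(\eta-\|x-z\|)_+\,v(z)}{\sum_z(\eta-\|x-z\|)_+}.
$$
Brouwer's theorem, applied to $x\mapsto\mathrm{Proj}_X(x+\tilde v(x))$, gives a point $x$ with $\langle\tilde v(x),y-x\rangle\le0$ for all $y\in X$. By Carathéodory's theorem, $\tilde v(x)=\sum_{i=0}^d\lambda_iv(z_i)$ for convex weights $\lambda_i$ and net points $z_i$ within $\eta$ of $x$.

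Let $J$ index the sets that survive each of the $d+1$ answers $v(z_i)$, considered separately. By a union bound, $J$ has the required weight.

For $j\in J$, choose $F_i\in C_j\cap V$ with $F_i(z_i)=v(z_i)$. By convexity, $F=\sum_i\lambda_iF_i$ belongs to $C_j\cap V$. Lipschitz continuity gives $\|F(x)-\tilde v(x)\|\le\eta$. Hence $h^F(x)\le\eta$ and $h^F(z_0)\le3\eta=\alpha$. Since $v(z_0)$ is nonterminal, $h^{F_0}(z_0)>\varepsilon$. Take $z=z_0$ and $F'=F_0$. ∎

### C.2 Proof of Theorem 3.1

Let $\varepsilon=\alpha+\delta$, $m=m(\alpha,\delta)$, and $\kappa=1/(2(d+1))$. For each $S\subseteq X_\eta$ that is $\delta$-separated under $\rho$, define the convex set
$$
C_S=\{F\in\mathcal F:S\subseteq\mathrm{Eq}_\alpha(F)\}.
$$
Give weight one to each index $S$ for which $C_S$ is live. Initially the total weight is at most $(N+1)^m$. It is always at least one, because $C_\varnothing$ stays live.

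We claim that alternative (b) cannot occur. Suppose it does, and let $S\in J$. If some $s\in S$ had $\rho(s,z)\le\delta$, every map in $C_S$ would have $h^F(z)\le\alpha+\delta$, contrary to (b). Thus $z\notin S$, and $S\cup\{z\}$ is $\delta$-separated.

By (b), $C_{S\cup\{z\}}$ is live. Its index is not in $J$, since no member of $J$ contains $z$. So $S\mapsto S\cup\{z\}$ injects $J$ into the live indices outside $J$. This is impossible, because $J$ contains more than half of the live indices.

The algorithm can therefore always make the query from (a). Each nonterminal answer multiplies the live weight by at most $1-\kappa$. A terminal answer arrives within $1+2(d+1)m\log(N+1)$ queries. ∎

### C.3 Proof of Theorem 3.2

Let $\varepsilon=\delta+2\alpha=\delta+6\eta$, and take $n$ from Lemma A.2. For $S\subseteq X_\eta$ with $|S|\le n$ and for $c,y\in X_\eta$, define the convex set
$$
C(S,c,y)=\{F\in\mathcal F:\ S\subseteq\mathrm{Eq}_\alpha(F),\ \ \langle F(c),y-c\rangle>\delta+2\eta\}.
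$$
Add $\mathcal F$ itself to this indexed family. The family has at most $e^\Lambda$ members, where $\Lambda=\lceil(n+2)\log(N+1)\rceil$. Give each member weight one, and set
$$
\kappa=\frac1{8(d+1)n^2},\qquad L=8n^2\Lambda.
$$

**The algorithm.** Repeatedly apply Lemma C.1 to the live members. If (a) holds, make its query. Otherwise, record the point $z$ from (b), double the weight of every live member outside $J$, and make no query. Once $z_1,\dots,z_L$ have been recorded, output a centerpoint $c^\star$ of their empirical distribution.

**Bounding the number of queries.** Each recording step multiplies the live weight by at most $1+1/(8n^2)$. After $i$ nonterminal queries, the live weight is therefore at most $e^{2\Lambda}(1-\kappa)^i$. It is at least one, so $i\le2\Lambda/\kappa=O(d^8\log^3(2d)\log(2/\alpha))$. The same weight bound shows that each member is doubled at most $2\Lambda/\log2\le3\Lambda$ times.

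**Correctness.** Suppose $h^{F^\star}(c^\star)>\delta+6\eta$. Round $c^\star$ to $c\in X_\eta$, so that $h^{F^\star}(c)>\delta+4\eta$. Round a maximizer in the definition of $h^{F^\star}(c)$ to $y\in X_\eta$. Then $F^\star\in C(\varnothing,c,y)$, so this member is always live. Abbreviate $C(S)=C(S,c,y)$.

Draw $t_1,\dots,t_n$ independently and uniformly from $[L]$, and put $S_i=\{z_{t_j}:t_j>t_i\}$. Call $i$ *bad* if $C(S_i)$ is doubled at recording step $t_i$. Given the other $n-1$ indices, $S_i$ has at most $n$ possible values, and each corresponding member is doubled at most $3\Lambda$ times. So some $i$ is bad with probability at most $3n^2\Lambda/L=3/8$. By Lemma A.2, there is a draw with no bad index and with
$$
c^\star\in\mathrm{co}\{z_{t_1},\dots,z_{t_n}\}.
$$

List its distinct times as $u_1>\dots>u_r$. Let $S^{(j)}=\{z_{u_1},\dots,z_{u_j}\}$, with $S^{(0)}=\varnothing$. We show by induction that $C(S^{(j)})$ is live at step $u_j$.

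The member $C(S^{(j-1)})$ is live at step $u_j$. For $j=1$ this was shown above, and for $j>1$ it is still live at the later step $u_{j-1}$. It is not doubled at step $u_j$, so it belongs to that step's set $J$. By (b), it contains a consistent map with $h^F(z_{u_j})\le\alpha$. This completes the induction.

Take $F\in C(S^{(r)})$. All the sampled points lie in $\mathrm{Eq}_\alpha(F)$, so $h^F(c^\star)\le\delta$ by hypothesis. But $h^F(c)>\delta+2\eta$ gives $h^F(c^\star)>\delta$, a contradiction. ∎

### C.4 Proof of Corollary 3.1

The class is convex. Let $x,x'\in\mathrm{Eq}_\alpha(F)$ and $u=x-x'$. Testing each point against a change of block $k$ to the other point gives $\langle F_k(x)-F_k(x'),u_k\rangle\ge-2\alpha$ for every $k$. Also $F(x)-F(x')=Ju$, where $J\in\mathcal J$ is the average Jacobian along the segment. Hence $\sigma\|u\|^2\le2\alpha$, and $m(\alpha,\sqrt{8\alpha/\sigma})=1$. Apply Theorem 3.1 with $\alpha=\sigma\varepsilon^2/32$. ∎

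## Appendix D Proof of Theorem 4.1

**Construction.** Split $\mathbb F_Q\setminus\{0\}$ into sets $Y,Y'$ of size $u=(Q-1)/2$, and note that $D\le\xi u/10$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_Q$ of degree at most $D$ with $P(0)\in\{0,1\}$.

Player 1 chooses $(b,x)\in\{0,1\}\times Y$, and player 2 chooses $v\in\mathbb F_Q\cup\{\bot\}$. Under model $M_P$, the rewards are $r_1=1-r_2$ and
$$
r_2=\begin{cases}0.95&v=\bot,\\ \mathbf 1\{P(0)=b,\ P(x)=v\}&v\ne\bot.\end{cases}
$$
The learner also observes a *share* $(x',P(x'))$, where $x'$ is drawn uniformly from $Y'$ in each round. The first instance is $\mathrm{co}\{M_P:P\in\mathcal P\}$.

**Counting equilibria.** For a mixture $\nu$, let $a=a(b,x,v)=\nu(P(0)=b,\ P(x)=v)$. If $v\ne\bot$, player 2 can switch to $\bot$ and player 1 can flip $b$. The gap is then at least $(0.95-a)_++(2a-1)_+\ge0.45$. For the remaining $Q-1$ profiles,
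$$
h\big((b,x),\bot\big)=\big(\max_v a(b,x,v)-0.95\big)_+\le0.05.
$$
This vanishes whenever $\nu(P(0)=b)\le1/2$, so equilibria exist. There are at most $Q-1$ $\alpha$-equilibria.

**Bounding the DEC.** Call $\nu$ *$b$-exposed* if $\max_va(b,x,v)>0.95$ for at least $\xi u$ values of $x$. Two independent draws from such a $\nu$ agree at each of these values with probability greater than $0.9$. Distinct polynomials agree on at most a tenth of them. So the draws coincide with probability at least $0.8$, and $\nu$ has an atom $P$ of mass at least $0.8$. Necessarily $P(0)=b$.

Compare a 0-exposed mixture, with atom $P$, to a 1-exposed mixture. The share lies on the graph of $P$ with probability at least $0.8$ under the first, and at most $0.3$ under the second. Hence, for any $\bar M$, there is a bit $b$ such that every $b$-exposed mixture has a share distribution at total variation distance at least $1/4$ from that of $\bar M$.

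Let $p=q$ be uniform on $\{((b,x),\bot):x\in Y\}$. For a $b$-exposed mixture, the objective at $\gamma=1$ is at most $0.05-1/16<0$. For any other mixture it is at most $0.05\xi$. Thus $\mathsf{dec}_1\le\xi/20$.

**The non-convex instance.** Restrict player 1 to a single $x\in Y$, and keep only the models $M_P$. The unique $\alpha$-equilibrium of $M_P$ is $((1-P(0),x),\bot)$. Distinct models have share distributions at distance at least $0.9$, so at most one is at distance less than $0.45$ from $\bar M$. Play its equilibrium, or any profile with $v=\bot$ if there is no such model. Since $0.05<0.45^2$, this gives $\mathsf{dec}_1\le0$.

**Lower bounding the risk.** In either instance, draw $P$ uniformly from $\mathcal P$. Its values at any $D$ distinct nonzero points are independent and uniform, and are independent of $P(0)$.

Let $T<D$. Simulate the algorithm with the true shares, but report $(r_1,r_2)=(1,0)$ whenever $v\ne\bot$. The simulation depends on at most $T$ evaluations of $P$, all in $Y'$. Its output bit $b$ therefore equals $P(0)$ with probability $1/2$, and each of its guesses $P(x)=v$ is correct with probability $1/Q$.

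The real and simulated interactions agree unless a guess is correct, which has probability at most $T/Q\le0.05$. So the real output has $b=P(0)$ with probability at least $0.45$. Every such output has gap at least $0.05$, and some fixed $P$ attains this probability. ∎
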